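# Optimal Complexity of User-Oriented Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The user-oriented robustness (UOR) metric of You et al. ranks environments by a policy's return and weights the ranks by a user's preference. For a known distribution of a $d$-dimensional environment parameter, they obtain an $\epsilon$-suboptimal policy from $O(\epsilon^{-d})$ environments. We determine the minimax rate, up to constants, for every preference, including unbounded ones and the max-min criterion. Training over a large policy class is governed by the $\ell_2$ norm of an explicit sequence built from the preference. Evaluating one policy is governed by its $\ell_\infty$ norm. For the preferences used by You et al. and a parametric policy class, the exponent $d$ falls to $2d/(d+2)<2$. We also determine the number of trajectories needed per evaluation, up to logarithmic factors, with and without knowledge of the distribution.

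## 1 Introduction

A reinforcement learning policy is often deployed in an environment whose parameters are uncertain. The average return can hide bad environments, while the worst return ignores all the others. You et al. [1] interpolate between the two with the UOR metric, which weights performance ranks by a non-increasing preference function $W$.

Their central guarantee [1, Theorem 2] assumes a known environment distribution and an optimizer for the discretized objective. With one representative from each of $n$ blocks, the loss is $O(n^{-1/d})$. For an unknown distribution, [1, Theorem 4] states a cost of $O(\epsilon^{-2d-4}\ln^2\rho)$ trajectories per iteration at failure probability $\rho$. Neither result has a lower bound or shows how the preference affects the cost.

Independent sampling of environments gives the alternative rate $n^{-1/2}$ for bounded preferences [4, 5]. For the plain average, the two gains are known to multiply [8, 9]. We prove such a product rule for UOR and find the exact second factor for every preference. Our contributions are as follows.

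- **Training.** Randomizing the representatives gives loss $n^{-1/d}\omega_2(\sqrt{\ln M/n})$ over $M\gtrsim n^2$ policies, with $\omega_2$ defined in (2). No adaptive learner does better (Theorems 1 and 2).
- **Evaluation.** A two-round method evaluates a policy with error $n^{-1/d}\omega_\infty(\sqrt{\ln(1/\rho)/n})$. This is optimal up to absolute constants (Theorem 3).
- **Trajectories.** For noisy rollouts, our upper and lower bounds agree up to logarithmic factors (Theorems 4 and 5). The distribution-free bound does not involve $d$.

## 2 Problem Statement

### 2.1 Preliminary

A parameterized Markov decision process (PMDP) has transitions and rewards that depend on a parameter $p\sim\mathbb D$ in a compact metric space $\mathcal P$. Discounted returns are scaled to lie in $[0,1]$. The expected return of a policy $\pi\in\Pi$ at $p$ is $J(\pi,p)$.

Let $\delta_n$ be the least radius at which $n$ balls cover $\mathcal P$. By *the cube* we mean $[0,1]^d$ with the maximum norm, where $\frac12n^{-1/d}\le\delta_n\le n^{-1/d}$.

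We use both cost measures of [1]. Querying an *environment* $p$ gives $J(\pi,p)$ exactly. A *trajectory* gives one random return. Throughout, $0<\rho\le1/20$. The positive constants $c,C$ are absolute, and $c_d,C_d$ depend only on $d$.

### 2.2 User-Oriented Robust PMDP

**Definition.** A preference is a non-increasing density $W$ on $(0,1]$, possibly together with a point mass at $0$, of total mass one. Let $\Lambda(x)$ be the mass of $[0,x]$ for $x>0$, and let $\Lambda(0)=0$. Then $\Lambda$ is concave, and $\Lambda(x)=1$ for $x\ge1$. For a probability measure $\mu$ and bounded $f\ge0$, put

$$\mathcal E(f,\mu)=\int_0^\infty\big[1-\Lambda(\mu\{f\le t\})\big]\,dt, \tag{1}$$

and extend to bounded $f$ by translation. The UOR metric is $\mathcal E(\pi)=\mathcal E(J(\pi,\cdot),\mathbb D)$. It is the $W$-weighted integral of the quantile function, the form used in the algorithms and proofs of [1]. The *loss* of $\hat\pi$ is $\sup_{\pi\in\Pi}\mathcal E(\pi)-\mathcal E(\hat\pi)$.

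**Properties.** The functional (1) is monotone in $f$ and commutes with adding constants. It is therefore 1-Lipschitz in the supremum norm.

For $\eta>0$, define

$$u_i(\eta)=2^{-i}\Lambda(4^i\eta^2),\qquad \omega_2(\eta)=\Big(\sum_{i\ge0}u_i(\eta)^2\Big)^{1/2},\qquad \omega_\infty(\eta)=\max_{i\ge0}u_i(\eta). \tag{2}$$

Both moduli are non-decreasing and at most double when $\eta$ doubles. Also $\omega_\infty\le\omega_2\le2$, and $\omega_\infty(\eta)=1$ for $\eta\ge1$. For $\eta\le1$, write $s=\lceil\log_2(2/\eta)\rceil$. Then $2\le2^s\eta<4$ and $\omega_\infty(\eta)\ge2^{-s}$.

## 3 Solutions for UOR-PMDP

### 3.1 Distribution-Based UOR-RL

#### Algorithm Design

Partition $\mathcal P$ into blocks $\mathcal P_1,\dots,\mathcal P_n$, each within distance $\delta_n$ of a centre. The first algorithm changes only the choice of representatives in [1].

**Algorithm 1 (training).**

1. From each block of positive mass, draw $\lceil n\mathbb D(\mathcal P_j)\rceil$ independent points according to $\mathbb D(\cdot\mid\mathcal P_j)$.
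2. Share the block's mass equally among its points. This gives a measure $\mu'$ on at most $2n$ environments.
3. Run the optimizer Policy_Update on $\hat{\mathcal E}(\pi)=\mathcal E(J(\pi,\cdot),\mu')$.

The second algorithm evaluates one policy, with $f=J(\pi,\cdot)$. It oversamples environments that a first round ranks low.

**Algorithm 2 (evaluation).**

1. Query the centres. On each block, let the pilot $g$ equal the value of $f$ at the centre.
2. Sort the blocks by increasing $g$ and lay their masses along $[0,1]$.
3. For $i=1,\dots,n$, draw $U_i$ uniformly from $((i-1)^2/n^2,\,i^2/n^2]$. Draw $z_i$ from $\mathbb D$ conditioned on the block containing $U_i$.
4. Let $\mu'$ give $z_i$ weight $(2i-1)/n^2$. Output $\mathcal E(g,\mathbb D)+\mathcal E(f,\mu')-\mathcal E(g,\mu')$.

The third algorithm repeats this correction using noisy returns. Its inputs are a measure $\mu_0$, a pilot $g_0$ with $|g_0-f|\le h\le1$, and numbers $\eta,\epsilon\in(0,1]$ with $\omega_\infty(\eta)\le\epsilon$.

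**Algorithm 3 (multilevel evaluation).**

1. Set $r=\lceil\log_2(1/\epsilon)\rceil$, which is at most $s$.
2. For $j=1,\dots,r$, let $\mu_j$ be the empirical measure of $n_j=s^44^{s-j}$ independent draws from $\mu_{j-1}$.
3. At each point of $\mu_j$, let $g_j$ be the mean of $\lceil5s4^j/h^2\rceil$ fresh returns.
4. Output $\mathcal E(g_0,\mu_0)+\sum_{j=1}^r[\mathcal E(g_j,\mu_j)-\mathcal E(g_{j-1},\mu_j)]$.

#### Algorithm Analysis

We assume directly the regularity that [1] derives from its Assumptions 2–4. All proofs are in the appendix.

**Assumption 1.** For every $\pi\in\Pi$, the function $J(\pi,\cdot)$ is $L$-Lipschitz.

**Theorem 1.** *Let Assumption 1 hold. Suppose that $\Pi$ contains $M$ policies such that every $J(\pi,\cdot)$ is uniformly within $\epsilon_1$ of the return function of one of them. Suppose that Policy_Update returns an $\epsilon_0$-suboptimal policy for $\hat{\mathcal E}$. Then, for every preference and every $\mathbb D$, with probability at least $1-\rho$ the loss of Algorithm 1 is at most*

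$$\epsilon_0+4\epsilon_1+CL\delta_n\,\omega_2\!\left(\sqrt{\frac{\ln(nM/\rho)}{n}}\right).$$

*For any class $\Pi$, the loss is also at most $\epsilon_0+4L\delta_n$ almost surely.*

The last sentence recovers [1, Theorem 2]. For a finite class we may take $\epsilon_1=0$. If returns depend in a Lipschitz way on $v$ bounded policy parameters, then $\ln M=O(v\ln(1/\epsilon_1))$.

**Theorem 2.** *Consider the cube with $L=1$, any preference, any $n\ge1$ and any $M\ge C_dn^2$. Let a randomized learner know $\mathbb D$, adaptively query at most $n$ environments, and output a member of $\Pi$. Each query may reveal the entire MDP at that parameter. There is a PMDP satisfying Assumption 1, with $|\Pi|\le M$, on which the loss is at least*

$$c_d\,n^{-1/d}\,\omega_2\big(\sqrt{\ln M/n}\big)$$

*with probability at least $1/4$.*

Thus the rate of Algorithm 1 is minimax optimal for every preference when $M\ge C_dn^2$ and $\rho\ge1/M$. If the environments may change with the policy, the smaller modulus applies.

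**Theorem 3.** *Let Assumption 1 hold and put $\eta=\sqrt{\ln(1/\rho)/n}$.*

1. *Algorithm 2 queries at most $2n$ environments. With probability at least $1-\rho$, its error is at most $CL\delta_n\omega_\infty(\eta)$.*
2. *No randomized adaptive algorithm with $n$ queries achieves error below $c\min(1,L\delta_{2160n})\,\omega_\infty(\eta)$ with probability $1-\rho$ on every instance.*

On the cube with $L=1$, these bounds match with constants independent of $d$, $W$, $n$ and $\rho$. Letting $\rho\to0$ shows that the rate of [1] is optimal for deterministic evaluation.

**Theorem 4.** *Let Assumption 1 hold and let $0<h\le1$.*

1. *If $h\ge2L\delta_n$, then $Cnh^{-2}\ln^6(2n)\ln(1/\rho)$ trajectories suffice for error $Ch\,\omega_\infty(n^{-1/2})$ with probability $1-\rho$.*
2. *If $h\le\min(1/4,L\delta_{2160n}/2)$, then error below $ch\,\omega_\infty(n^{-1/2})$ with probability $19/20$ on every instance requires at least $n/(3h^2)$ trajectories.*

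### 3.2 Distribution-Free UOR-RL

#### Algorithm Design

Now $\mathbb D$ is unknown and trajectories arrive in clusters, as in [1]. Trajectory $k$ of cluster $i$ has parameter $p_{i,k}$. The learner chooses only the cluster lengths, each at least one.

**Algorithm 4.** Let $\tau$ be the mixing constant defined below.

1. Let $\mu_0$ be uniform on the indices of the next $\lceil\tau/\eta^2\rceil$ clusters.
2. Run Algorithm 3 with $g_0=0$ and $h=1$. Draw all the measures $\mu_j$ first, so that no cluster has to be revisited.
3. Repeat $\lceil C\ln(1/\rho)\rceil$ times and output the median.

#### Algorithm Analysis

The next assumption is the form in which Assumption 5 of [1] is used there.

**Assumption 2.** The array $(p_{i,k})$ is unaffected by the learner, and trajectories are independent given the array. Within each cluster, $|J(\pi,p_{i,k})-J(\pi,p_{i,1})|\le\epsilon$. For some $\tau\ge1$ and every $i\ge0$, almost surely,

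$$\sum_{j>i}D_{TV}\big(\mathrm{Law}(p_{j,1}\mid p_{1,1},\dots,p_{i,1}),\,\mathbb D\big)\le\tau .$$

**Theorem 5.** *Let $\eta\in(0,1]$.*

1. *If $\omega_\infty(\eta)\le\epsilon\le1$ and Assumption 2 holds, Algorithm 4 has error at most $C\epsilon$ with probability at least $1-\rho$. It uses at most $C\eta^{-2}\big(\tau+\ln^6(2/\eta)\big)\ln(1/\rho)$ trajectories.*
2. *Error below $c\,\omega_\infty(\eta)$ with probability $1-\rho$ on every instance requires $c\eta^{-2}\ln(1/\rho)$ trajectories. This holds even on the cube, with $L=1$, independent clusters and no drift.*

**Corollary 1.** *Let $\Pi$ be finite, and evaluate each policy as in Theorem 3, 4 or 5 with failure probability $\rho/|\Pi|$. With probability at least $1-\rho$, every $\epsilon_0$-suboptimal policy for the estimates has loss at most $\epsilon_0$ plus twice the error bound. The lower bounds of these theorems also hold for the loss of choosing between two policies.*

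## 4 Examples

Take the cube with $d$ fixed, $L=1$ and constant confidence. The family $W(x)=(k+1)(1-x)^k$ of [1] has $\Lambda(x)\asymp\min(1,wx)$ with $w=k+1$. Conditional value-at-risk (CVaR) at level $\alpha$ has the same form with $w=1/\alpha$. The table gives minimax costs per evaluation, omitting logarithms in the last two columns.

| Preference | $\omega_\infty(\eta)$ | Environments | Trajectories, $\mathbb D$ known | Trajectories, $\mathbb D$ unknown |
|---|---|---|---|---|
| Degree $k$ or CVaR, $w\le\epsilon^{-d}$ | $\min(1,\sqrt w\,\eta)$ | $(w/\epsilon^2)^{d/(d+2)}$ | $w/\epsilon^2$ | $w/\epsilon^2$ |
| $\Lambda(x)=x^q$, fixed $q\le\frac12$ | $\eta^{2q}$ | $\epsilon^{-d/(1+qd)}$ | $\epsilon^{-(d+2)/(1+qd)}$ | $\epsilon^{-1/q}$ |
| Max-min | $1$ | $\epsilon^{-d}$ | $\epsilon^{-d-2}$ | impossible |

Three consequences follow.

- Since $\omega_\infty(0+)=\Lambda(0+)$, the rate $n^{-1/d}$ can be improved exactly when the preference has no max-min component.
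- The two moduli have the same order in the table, except at $q=\frac12$. There $\omega_2(\eta)\asymp\eta\sqrt{\ln(e/\eta)}$, so sharing environments among many policies has a real cost.
- For $q<1/(2d+4)$, the cost stated in [1, Theorem 4] cannot hold uniformly over $\mathbb D$.

## 5 Related Work

UOR is a spectral risk measure [2], and hence a mixture of CVaRs [3]. Estimation and learning from independent samples are studied in [4–7]. Those bounds do not exploit the geometry of $\mathcal P$, and their rates are no faster than $n^{-1/2}$.

For $W\equiv1$, evaluation is numerical integration. The rate $n^{-1/d-1/2}$ is due to Bakhvalov [8], random block representatives to Haber [9], and the optimal dependence on confidence to Kunsch and Rudolf [10]. That case of Theorem 3 is therefore known. The closest nonlinear result we know is Heinrich's complexity theorem for the $L_q$ norm [11]. Correcting a pilot by sampling is the classical control variate idea. The modulus $\omega_2$ is a form of the $K$-functional that describes tails of Rademacher sums [12].

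Algorithm 3 uses the multilevel Monte Carlo principle. For CVaR at a fixed level, the exponent $2$ is known, and under regularity conditions it is attained without our logarithmic factors [13, 14]. Adaptive lower bounds for related functionals appear in [15–17]. In particular, our proof of Theorem 4(2) treats a finite version of the coin problem of Lee and Valiant [16]. The max-min exponent $d+2$ is familiar from Lipschitz bandits [18]. We know of no earlier matching bounds that cover all preferences.

## 6 Conclusion

Two norms of one sequence determine the number of environments needed for UOR training and evaluation. The lower bounds are worst-case over $\mathbb D$. As in [1], we assume an optimizer for the surrogate objective. We leave open the logarithmic gaps in the trajectory bounds and the exact training rate for classes of intermediate size, below $C_dn^2$.

## References

1. H. You, B. Yu, H. Jin, Z. Yang, J. Sun. User-oriented robust reinforcement learning. AAAI, 2023. arXiv:2202.07301.
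2. C. Acerbi. Spectral measures of risk. *J. Banking & Finance*, 2002.
3. S. Kusuoka. On law invariant coherent risk measures. *Adv. Math. Econ.*, 2001.
4. Prashanth L. A., S. Bhat. A Wasserstein distance approach for concentration of empirical risk estimates. *JMLR*, 2022.
5. J. Khim, L. Leqi, A. Prasad, P. Ravikumar. Uniform convergence of rank-weighted learning. ICML, 2020.
6. D. Bartl, L. Tangpi. Nonasymptotic convergence rates for the plug-in estimation of risk measures. *Math. Oper. Res.*, 2023.
7. J. Burgh, E. Melo. Risk-averse welfare maximization via marginal treatment effects. arXiv:2609.30617.
8. N. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.
9. S. Haber. A modified Monte-Carlo quadrature. *Math. Comp.*, 1966.
10. R. Kunsch, D. Rudolf. Optimal confidence for Monte Carlo integration of smooth functions. *Adv. Comput. Math.*, 2019.
11. S. Heinrich. On the complexity of computing the $L_q$ norm. *J. Complexity*, 2018.
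12. S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 1990.
13. M. Giles, A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. arXiv:1802.05016.
14. G. Liang, S. Lin, Z.-J. M. Shen, K. Zhang. Efficient nested simulation for estimating the conditional value-at-risk of a conditional expectation. arXiv:2612.06986.
15. Y. Wang, T. Baharav, Y. Han, J. Jiao, D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. NeurIPS, 2022.
16. J. Lee, P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. SODA, 2021.
17. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.
18. R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.
19. M. Talagrand. A new look at independence. *Ann. Probab.*, 1996.

## Appendix A. Proofs of the Theorems and Corollary

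### A.1 Tools and Lemmas

Write $\|\cdot\|_\ell$ for the $L^\ell$ norm of a random variable. We use the following standard inequalities.

**Chernoff.** Let $X$ be a sum of independent variables in $[0,w]$, with mean $m$. The tail beyond $x$, on either side of $m$, has probability at most $\exp(-[x\ln(x/m)-x+m]/w)$. The bracket is at least $(\sqrt x-\sqrt m)^2$. Thus each tail of $\sqrt X-\sqrt m$ at distance $t$ has probability at most $e^{-t^2/w}$. For $\ell\ge1$, it follows that

$$\|\sqrt X-\sqrt m\|_\ell\le C\sqrt{\ell w},\qquad \|X-m\|_\ell\le C(\sqrt{\ell wm}+\ell w). \tag{3}$$

**Talagrand [19].** Let $F$ be concave and $b$-Lipschitz in Euclidean norm. Suppose its arguments are independent and each lies in an interval of length $H$. Then $\Pr(|F-\mathbb EF|>CHb\sqrt\ell)\le e^{-\ell}$ for $\ell\ge1$.

**Fano.** For $\pi=1,\dots,M$, let the event $E_\pi$ be determined by a part of the data on which $\mathrm{KL}(P_\pi\|P_0)\le b$. If the average of $P_0(E_\pi)$ is at most $q<1$, then the average of $P_\pi(E_\pi)$ is at most $(b+\ln2)/\ln(1/q)$. This follows from data processing and joint convexity of KL divergence.

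By concavity, there is a probability measure $\lambda$ on $[0,1]$ such that

$$\Lambda(x)=\int\min(1,x/\alpha)\,\lambda(d\alpha)\qquad(x>0),$$

where $x/0=\infty$. Accordingly, $\mathcal E$ is the $\lambda$-mixture of CVaRs, with the essential infimum at $\alpha=0$.

Fix $\eta\le1$. Call the part $\alpha\le\eta^2$ of this mixture the *head*, and the rest the *body*. Let $\Lambda_b$ be the body's contribution to $\Lambda$, and let $V=\Lambda_b'$. Put $I_i=(4^{i-1}\eta^2,4^i\eta^2]\cap[0,1]$ for $i\ge1$. These sets are empty for $i>s$.

**Lemma 1.** *The head has mass at most $u_0$, and $\lambda(I_i)\le2^iu_i$. Moreover,*

$$\|V\|_{L^2}\le\frac{2\omega_2(\eta)}\eta,\qquad |\Lambda_b(x)-\Lambda_b(y)|\le\frac{4\omega_\infty(\eta)}\eta|\sqrt x-\sqrt y|. \tag{4}$$

*With $\sigma=\eta\big(\int_{\eta^2}^1W^2\big)^{1/2}$, we also have $\omega_2(\eta)\le2u_0+2\sigma$.*

*Proof.* The first two claims follow from $\lambda[0,x]\le\Lambda(x)$.

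The function $\Lambda_b\le\Lambda$ is concave, and linear on $[0,\eta^2]$. Hence $V\le u_0/\eta^2$ on that interval, and $V\le u_{i-1}/(2^{i-1}\eta^2)$ on $I_i$. Squaring and integrating gives the first bound in (4). The same estimates give $V(x)\le2\omega_\infty/(\eta\sqrt x)$, which integrates to the second.

Finally, Cauchy–Schwarz gives $u_i\le u_{i-1}/2+\eta\|W\|_{L^2(I_i)}$. Taking $\ell_2$ norms yields $\omega_2\le u_0+\omega_2/2+\sigma$. ∎

**Lemma 2.** *Let $\mu=\sum_iw_i\nu_i$ be a finite mixture. Draw $z_i\sim\nu_i$ independently, and let $\mu'$ give $z_i$ weight $w_i$. For bounded $f,g$ with $|f-g|\le h$, put*

$$\Delta=[\mathcal E(f,\mu')-\mathcal E(g,\mu')]-[\mathcal E(f,\mu)-\mathcal E(g,\mu)].$$

*Then $|\Delta|\le2h$, and the following hold.*

*(a) If all $w_i\le1/n$, then for every $\eta\le1$,*

$$\mathbb E|\Delta|\le Ch\Big(u_0+\frac1{\eta\sqrt n}\sum_{i=1}^su_i\Big).$$

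*(b) Suppose that $g$ is a non-decreasing function of a variable $U$ that is uniform under $\mu$. Suppose that $\nu_i$ is $\mu$ conditioned on $(i-1)^2/n^2<U\le i^2/n^2$. Then $\|\Delta\|_\ell\le Ch\,\omega_\infty(\sqrt{\ell/n})$ for all $\ell\ge1$.*

*Proof.* The Lipschitz property gives $|\Delta|\le2h$, so assume $h>0$. In (b), put $\eta=\sqrt{\ell/n}$; we may assume $\eta\le1$. In both parts the head contributes at most $2hu_0$, so it remains to treat the body. Adjoining an independent uniform coordinate makes $\mu$ atomless.

*Reduction to a chain of sets.* Shift $g$ so that $0\le f-g\le H=2h$. For $t\in[0,H)$ and $k\in\mathbb Z$, let

$$A_k=\{f\le t+kH\},\qquad B_k=\{g\le t+kH\}.$$

Then $B_{k-1}\subseteq A_k\subseteq B_k$. By (1), the body contributes $\int_0^H\sum_kD_k\,dt$, where

$$D_k=[\Lambda_b(\mu'B_k)-\Lambda_b(\mu'A_k)]-[\Lambda_b(\mu B_k)-\Lambda_b(\mu A_k)].$$

Only finitely many terms are nonzero. By Minkowski's inequality, it suffices to bound $\sum_kD_k$ for fixed $t$.

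For $\mathcal K\subseteq\mathbb Z$ and $\nu\in\{\mu,\mu'\}$, define

$$Z=\bigcup_{k\in\mathcal K}(B_k\setminus A_k),\qquad \Psi_\nu(\alpha)=\sum_{k\in\mathcal K}\big[\min(\nu B_k,\alpha)-\min(\nu A_k,\alpha)\big].$$

Then

$$\sum_{k\in\mathcal K}D_k=\int_{(\eta^2,1]}\frac{\Psi_{\mu'}(\alpha)-\Psi_\mu(\alpha)}\alpha\,\lambda(d\alpha). \tag{5}$$

The intervals $(\nu A_k,\nu B_k]$ are disjoint, so $\Psi_\nu$ is 1-Lipschitz. Let $G$ satisfy $\mu G=\alpha$ and be comparable under inclusion with every $A_k$ and $B_k$ for $k\in\mathcal K$. Such a set exists because $\mu$ is atomless. Comparability gives $\Psi_\nu(\nu G)=\nu(Z\cap G)$. Therefore

$$|\Psi_{\mu'}(\alpha)-\Psi_\mu(\alpha)|\le|(\mu'-\mu)(G)|+|(\mu'-\mu)(Z\cap G)|. \tag{6}$$

*Part (a).* Take $\mathcal K=\mathbb Z$. For every set $A$, the variable $\mu'A$ has mean $\mu A$ and variance at most $\mu A/n$. So (6) has expectation at most $2\sqrt{\alpha/n}$. By Lemma 1, the range $I_i$ contributes at most $4u_i/(\eta\sqrt n)$ to the expected absolute value of (5).

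*Part (b).* Put $b_k=\mu B_k$, so that $B_k=\{U\le b_k\}$ up to a null set. Take $\mathcal K=\{k:b_k\le2b_{k-1}\}$. For $b\ge n^{-2}$, every stratum meeting $\{U\le b\}$ has weight at most $3\sqrt b/n$.

Given $\alpha>\eta^2$, find $k$ with $b_{k-1}<\alpha\le b_k$. If $k\in\mathcal K$, choose $G$ between $B_{k-1}$ and $B_k$ and comparable with $A_k$. Otherwise choose $G=\{U\le\alpha\}$. In both cases $G$ is admissible and $G\subseteq\{U\le2\alpha\}$. By (3), the $L^\ell$ norm of (6) is at most

$$C(\eta\alpha^{3/4}+\eta^2\sqrt\alpha)\le C\eta\alpha^{3/4}.$$

By Lemma 1, (5) has norm at most $C\sum_{i\le s}u_i(2^i\eta)^{1/2}\le C\omega_\infty(\eta)$.

For $k\notin\mathcal K$ with $b_k\ge n^{-2}$, (3) and (4) give $\|D_k\|_\ell\le C\omega_\infty(\eta)b_k^{1/4}$. Successive such $b_k$ more than double, so these bounds sum to at most $C\omega_\infty(\eta)$.

The remaining sets $B_k$ lie in the first stratum, which has mass $n^{-2}$ under both measures. By disjointness of the intervals, the sum of their $D_k$ has absolute value at most $\Lambda_b(n^{-2})\le u_0$. ∎

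**Lemma 3.** *Suppose that the returns at each point $z$ are independent and have means within $\epsilon h$ of $f(z)$. Algorithm 3 uses at most $Cs^6/(\eta h)^2$ trajectories. With probability at least $19/20$, its output is within $C\epsilon h$ of $\mathcal E(f,\mu_0)$.*

*Proof.* Each of the at most $s$ levels costs at most $6s^54^s/h^2$.

Let $\mathcal G_j$ be the event that $|g_j-f|\le3\cdot2^{-j}h$ on the support of $\mu_j$. Since $\epsilon\le2\cdot2^{-j}$ for $j\le r$, Hoeffding's inequality shows that some $\mathcal G_j$ fails with probability at most $2s^44^se^{-10s}\le1/40$.

Let $\Delta_j$ be the quantity of Lemma 2 for $(f,g_{j-1},\mu_{j-1},\mu_j)$. The error telescopes to

$$\sum_{j=1}^r\Delta_j+\mathcal E(g_r,\mu_r)-\mathcal E(f,\mu_r).$$

On $\mathcal G_r$, the last difference has absolute value at most $3\epsilon h$. Given $\mu_{j-1}$, the measure $\mu_j$ is independent of $g_{j-1}$. Hence Lemma 2(a) gives

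$$\mathbb E\big[|\Delta_j|\mathbf 1_{\mathcal G_{j-1}}\big]\le C2^{-j}h\epsilon\Big(1+\frac s{\eta\sqrt{n_j}}\Big)\le Ch\epsilon\,(2^{-j}+1/s).$$

Sum over $j$ and apply Markov's inequality at level $1/40$. ∎

**Hard instances.** All lower bounds use one-step PMDPs in which each action pays a Bernoulli reward with a prescribed mean $f(p)$. The policies are the actions.

Fix $\theta\in(0,1/8]$, and let $i$ attain the maximum defining $\omega_\infty(\theta)$. Cut $[0,2^i\theta]$ into $2^i$ equal intervals. On one of them, $t\mapsto\Lambda(t^2)$ rises by at least $\omega_\infty(\theta)$. Intersect this interval with $[0,1]$ and halve its endpoints. Concavity of $\Lambda$ shows that the new endpoints satisfy

$$0\le x<y\le\tfrac12,\qquad y-x\le\theta,\qquad \Lambda(y^2)-\Lambda(x^2)\ge\omega_\infty(\theta)/4. \tag{7}$$

Put $a_0=(x-\theta)_+^2$ and $a_1=(y+\theta)^2\le1/2$. Their square roots differ by at most $3\theta$. Any two Bernoulli parameters in $[0,1/2]$ with this property have Hellinger affinity at least $1-9\theta^2\ge e^{-10\theta^2}$. By Le Cam's inequality, a test between them from $n$ samples has

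$$\text{sum of error probabilities}\ \ge\ \tfrac12e^{-20n\theta^2}. \tag{8}$$

Also $\mathrm{KL}(\mathrm{Ber}(a_0)\|\mathrm{Ber}(a_1))\le(a_1-a_0)^2/[a_1(1-a_1)]\le72\theta^2$.

Let $N=2160n$ and $0<h\le\min(1/4,L\delta_N/2)$. Greedy selection gives points $p_1,\dots,p_N$ at mutual distances at least $\delta_N$. Let $\mathbb D$ be uniform on them. For $\xi\in\{0,1\}^N$, put

$$f_\xi(p)=\tfrac12-\sum_i\xi_i\big(h-L\,\mathrm{dist}(p,p_i)\big)_+ .$$

At most one summand is nonzero at any point. Thus $f_\xi$ is $L$-Lipschitz, and a query depends on at most one bit. With $\bar\xi$ the average of the bits,

$$\mathcal E(f_\xi,\mathbb D)=\tfrac12-h\Lambda(\bar\xi).$$

Call $\xi$ *sparse* if $\bar\xi\le x^2$ and *dense* if $\bar\xi\ge y^2$. The UOR values of these two cases differ by at least $h\omega_\infty(\theta)/4$. By Chernoff's bound, independent $\mathrm{Ber}(a_0)$ bits are sparse, and independent $\mathrm{Ber}(a_1)$ bits are dense, each except with probability $e^{-N\theta^2}$.

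### A.2 Theorem 1

Fix $f=J(\pi,\cdot)$ and put $h=L\delta_n$. On each block, let $g$ equal the value of $f$ at the centre. The law of $g$ is the same under $\mu'$ and $\mathbb D$. Hence $\hat{\mathcal E}(\pi)-\mathcal E(\pi)=\Delta$ in Lemma 2, with all weights at most $1/n$. The bound $|\Delta|\le2h$ gives the almost sure claim.

Put $\ell=\ln(nM/\rho)$ and $\eta=\sqrt{\ell/n}$. We may assume $\eta\le1$. Since $s\le C\ell$, Lemma 2(a) and Cauchy–Schwarz give

$$\mathbb E|\Delta|\le Ch\big(u_0+\sqrt{s/\ell}\;\omega_2(\eta)\big)\le Ch\,\omega_2(\eta).$$

Each ordering of the representatives divides $[0,1]$ into consecutive intervals $Q_i$ of lengths $w_i$. Since $V$ is non-increasing, the rearrangement inequality shows that the body of $\hat{\mathcal E}(\pi)$ is the minimum over orderings of $\sum_if(z_i)\int_{Q_i}V$. It is therefore concave in the independent variables $f(z_i)$, each of which lies in an interval of length $2h$. Its squared Lipschitz constant is at most

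$$\max_{\text{orderings}}\sum_i\Big(\int_{Q_i}V\Big)^2\le\|V\|_{L^2}^2/n.$$

By Talagrand's inequality and (4), the body is within $Ch\omega_2(\eta)$ of its mean except with probability $e^{-\ell}$. The head contributes at most $2hu_0$ to $\Delta$. Thus $|\Delta|\le Ch\omega_2(\eta)$ except with probability $\rho/M$.

A union bound over the $M$ policies gives $\sup_\Pi|\hat{\mathcal E}-\mathcal E|\le2\epsilon_1+Ch\omega_2(\eta)$. The loss is at most $\epsilon_0$ plus twice this supremum. ∎

### A.3 Theorem 2

Put $\eta=\sqrt{\ln M/n}$.

**Step 1: a bound in terms of $\omega_\infty$.** Take $M'=\min(M,4^n)\ge4$ actions and $\theta^2=\ln M'/(720n)$. Give each action its own hard instance, with $h=\min(1/4,\delta_N/2)$ and independent bits. Under $P_0$ all bits have mean $a_1$. Under $P_\pi$, those of action $\pi$ have mean $a_0$ instead.

The transcript satisfies $\mathrm{KL}(P_\pi\|P_0)\le72n\theta^2=0.1\ln M'$. By Fano's inequality, the learner finds a uniformly chosen $\pi$ with probability at most $0.6$. Except with probability $M'e^{-N\theta^2}\le1/16$, action $\pi$ is sparse and all the others are dense. So the loss is at least $cn^{-1/d}\omega_\infty(\eta)$ with probability at least $1/4$.

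By Lemma 1, this proves the theorem unless $\eta\le1$ and $\sigma>2\cdot3^du_0$. Assume both from now on.

**Step 2: instances with many rank scales.** Put $m=\lceil\ln M\rceil\le n$. Let $K$ be a large constant depending only on $d$. Let $R$ be the least integer such that $N:=m3^{Rd}\ge Kn$. Then $N<3^dKn$. Choose $C_d$ so that $M\ge N^2$, which also gives $R\le m$.

Place $m$ cubic grids in the cube. Each has $3^R$ points per side and spacing $\delta\ge N^{-1/d}/4$, and distinct grids are at distance at least $3^R\delta$. Let $\mathbb D$ be uniform on these $N$ points.

For each action, select a centre in each grid, viewed as a discrete torus. The *level* of a point is the least $j\in\{0,\dots,R\}$ such that its torus distance from the centre is at most $(3^j-1)/2$ steps. Levels at most $j$ have total mass $\beta_j=3^{(j-R)d}$. Put $\gamma_j=\beta_j-\beta_{j-1}$.

Call $j\ge1$ *active* if $\beta_{j-1}\ge\eta^2$. All sums over $j$ below run over active levels. Each action has a bit $\xi_z$ at each point $z$, equal to zero on inactive levels. At a point of level $j$, its mean reward is $h(j+1-\xi_z)$, where $h=\delta/4$.

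The function $h(j+1)$ is $\frac14$-Lipschitz on the points. Extend it to the cube with the same Lipschitz constant and with values in $[h,1]$. Then subtract a tent of height $h\xi_z$ and radius $\delta/2$ at each $z$. The result is 1-Lipschitz with values in $[0,1]$. A query reveals bits at no more than one point.

Let $X_j$ be the mass of the level-$j$ points whose bit is one. By (1), the UOR value of the action is

$$\text{a constant common to all actions}\;-\;h\sum_j\Lambda(\beta_{j-1}+X_j). \tag{9}$$

Put $S^2=\sum_j\gamma_jW(\beta_j)^2$ and $\bar S^2=\sum_j\gamma_jW(\beta_{j-1})^2$. Monotonicity, the bound $\eta^2W(\eta^2)\le u_0$, and the identity $\gamma_{j+1}=3^d\gamma_j$ give

$$\sigma^2\le3^du_0^2+\eta^2\bar S^2,\qquad \eta^2\bar S^2\le9^du_0^2+3^d\eta^2S^2.$$

Our assumption on $\sigma$ now implies $\eta\bar S\ge\sigma/2$ and $\bar S\le3^dS$.

Set $\kappa=5\cdot3^d$ and

$$\theta_j=\kappa\,\frac{W(\beta_j)}S\sqrt{m/N}$$

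on active levels, with $\theta_j=0$ elsewhere. Since $\gamma_j\ge2\eta^2$ and $m\le2\ln M$, we have $\theta_j\le\kappa/\sqrt K\le1/4$. Under $P_0$, all active bits are independent and fair. Under $P_\pi$, the active level-$j$ bits of action $\pi$ have mean $1/2-\theta_j$ instead.

**Step 3: the planted action is better.** The slope of $\Lambda$ on $[\beta_{j-1},\beta_j]$ lies between $W(\beta_j)$ and $W(\beta_{j-1})$. If each $X_j$ in (9) is replaced by its mean, action $\pi$ therefore leads under $P_\pi$ by at least

$$h\sum_jW(\beta_j)\gamma_j\theta_j=h\kappa S\sqrt{m/N}\ge5h\bar S\sqrt{m/N}.$$

For each action, this replacement changes the value by at most $hG$, where $G=\sum_jW(\beta_{j-1})|X_j-\mathbb EX_j|$. Cauchy–Schwarz gives $\mathbb EG\le\bar S\sqrt{R/N}$. The squared bounded differences of $G$ sum to $\bar S^2/N$. By McDiarmid's inequality and $R\le m$,

$$\Pr\big(G>2\bar S\sqrt{m/N}\big)\le e^{-2m}.$$

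So, except with probability $1/M$, every action other than $\pi$ has loss at least

$$h\bar S\sqrt{m/N}\ge c_dn^{-1/d}\sigma\ge c_dn^{-1/d}\omega_2(\eta).$$

**Step 4: no query set suits many actions.** For a set $T$ of at most $n$ points, let $Y_\pi(T)$ be the sum of $\theta_j^2$ over $T$, using the levels of action $\pi$. Call $\pi$ *heavy* for $T$ if $Y_\pi(T)\ge m/100$.

Choose all centres independently and uniformly. Then $Y_\pi(T)$ is a sum of $m$ independent variables in $[0,\kappa^2]$, one for each grid. Its mean is at most $\kappa^2m/K$. For large $K$, Chernoff's bound gives

$$\Pr(\pi\text{ is heavy for }T)\le(100e\kappa^2/K)^{m/(100\kappa^2)}\le e^{-m}\le1/M.$$

The probability that some $T$ has at least $N$ heavy actions is thus at most $2^N\binom MNM^{-N}\le2^N/N!<1$. Fix centres for which this does not happen.

**Step 5: the learner misses the planted action.** Let $E_\pi$ be the event that the learner outputs $\pi$ or that $\pi$ is heavy for the queried points. At most $N$ of these events occur in any run. Their average probability under $P_0$ is therefore at most $N/M\le M^{-1/2}$.

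Stop the transcript when the learner names a query that makes $\pi$ heavy, before the answer is seen. If this never happens, keep the whole transcript. The stopped transcript determines $E_\pi$. Since $\mathrm{KL}(\mathrm{Ber}(\frac12-\theta)\|\mathrm{Ber}(\frac12))\le4\theta^2$, the chain rule bounds its divergence by $m/25\le0.08\ln M$.

By Fano's inequality, the average of $P_\pi(E_\pi)$ is at most $1/2$. Together with Step 3, this shows that the stated loss occurs with average probability at least $1/2-1/M\ge1/4$. Hence it occurs with that probability on some instance. ∎

### A.4 Theorem 3

The error of Algorithm 2 is $\Delta$ in Lemma 2(b), applied to the joint law of the parameter and its rank $U$, with $h=L\delta_n$. Take $\ell=\ln(1/\rho)$. Markov's inequality gives $\Pr(|\Delta|>e\|\Delta\|_\ell)\le\rho$, which proves part 1.

For part 2, use the hard instances of A.1 with

$$h=\min(1/4,L\delta_N/2),\qquad \ell'=\min(\ell,n),\qquad \theta^2=\ell'/(80n).$$

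An estimate with error below $h\omega_\infty(\theta)/8$ separates sparse from dense instances. Under either product prior, $n$ adaptive queries can be simulated from $n$ independent bits. So (8) would give

$$2\rho+2e^{-27\ell'}\ge\tfrac12e^{-\ell'/4}.$$

This is false, because $\ell'\ge1$ and $2\rho\le2\cdot20^{-3/4}e^{-\ell'/4}<0.22\,e^{-\ell'/4}$. Finally, $\omega_\infty(\theta)\ge c\,\omega_\infty(\eta)$ by the doubling property. ∎

### A.5 Theorem 4

For part 1, average $\lceil2\ln(80n)/h^2\rceil$ returns at each centre. With probability at least $39/40$, this gives a pilot within $h$ of $f$. Apply Lemma 3 with $\mu_0=\mathbb D$, $\eta=n^{-1/2}$ and $\epsilon=\omega_\infty(\eta)$. Take the median of $O(\ln(1/\rho))$ independent repetitions.

For part 2, use the hard instances with $\theta^2=1/(80n)$. Let $P_a$ be the law of a transcript of $T$ trajectories when the bits are independent with mean $a$. A successful algorithm gives a test whose errors sum to at most $0.1+2e^{-27}$. Hence $D_{TV}(P_{a_0},P_{a_1})\ge0.8$.

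To bound this distance, condition on the algorithm's internal randomness. Charge each trajectory to the bit on which it depends, or to bit 1 if there is none. For a transcript $z$,

$$P_a(z)=\prod_i\big[aL_i^1(z)+(1-a)L_i^0(z)\big],$$

where $L_i^b$ is the likelihood of the rewards charged to $i$ when $\xi_i=b$. The score in $a$ is $\sum_i\psi_i$, where

$$\psi_i=\frac{L_i^1-L_i^0}{aL_i^1+(1-a)L_i^0}.$$

For $i\ne j$, the expectation $\mathbb E\psi_i\psi_j$ is the alternating sum of the total masses of four probability laws. It is therefore zero.

Let $P^{i,b}$ be the law of the transcript given $\xi_i=b$, and let $T_i$ count the trajectories charged to $i$. For $0<a\le1/2$,

$$\begin{aligned}
\mathbb E\psi_i^2&=\sum_z\frac{(P^{i,1}-P^{i,0})^2}{aP^{i,1}+(1-a)P^{i,0}}\le\frac2a\sum_z\big(\sqrt{P^{i,1}}-\sqrt{P^{i,0}}\big)^2\\
&\le\frac2a\,\mathrm{KL}(P^{i,0}\|P^{i,1})\le\frac{6h^2}a\,\mathbb E[T_i\mid\xi_i=0]\le\frac{12h^2}a\,\mathbb ET_i .
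\end{aligned}$$

Here we used that one trajectory contributes at most $-\frac12\ln(1-4h^2)\le3h^2$ to the divergence. The Fisher information is thus at most $12h^2T/a$. By Cauchy–Schwarz,

$$0.8\le\frac12\int_{a_0}^{a_1}\sqrt{12h^2T/a}\;da\le3\theta h\sqrt{12T}.$$

It follows that $T\ge n/(3h^2)$. ∎

### A.6 Theorem 5

Consider one repetition of Algorithm 4, with $n_0=\lceil\tau/\eta^2\rceil$ and $f(i)=J(\pi,p_{i,1})$. Condition on the leading parameters of all earlier clusters. For fixed $t$, put

$$a=\mathbb D\{J(\pi,\cdot)\le t\},\qquad \hat a=\mu_0\{f\le t\},\qquad x_i=\mathbf 1\{f(i)\le t\}-a.$$

Given the leading parameters through cluster $i$, the sum of the later $x_j$ has conditional mean at most $\tau$ in absolute value. Therefore

$$\mathbb E\Big(\sum_ix_i\Big)^2\le(1+2\tau)\sum_i\mathbb E|x_i|\le3\tau(2an_0+\tau).$$

So $\mathbb E(\hat a-a)^2\le6a\eta^2+3\eta^4$. If $a\ge\eta^2$, use $|\sqrt{\hat a}-\sqrt a|\le|\hat a-a|/\sqrt a$. Otherwise use $|\sqrt{\hat a}-\sqrt a|\le|\hat a-a|^{1/2}$. In both cases $\mathbb E|\sqrt{\hat a}-\sqrt a|\le3\eta$.

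Lemma 1 now gives $\mathbb E|\Lambda(\hat a)-\Lambda(a)|\le13\,\omega_\infty(\eta)$. Integrate over $t\in[0,1]$ and apply Markov's inequality. With conditional probability at least $19/20$,

$$|\mathcal E(f,\mu_0)-\mathcal E(\pi)|\le260\epsilon .$$

Given the whole parameter array, Lemma 3 applies independently to each repetition. There are thus two kinds of failure, each with conditional probability at most $1/20$. By the Azuma–Hoeffding inequality, each kind affects at least a quarter of $Q$ repetitions with probability at most $e^{-2Q/25}$. The median therefore has the stated accuracy. Each repetition costs at most $n_0+Cs^6/\eta^2$, which proves part 1.

For part 2, let $J(\pi,p)$ be the first coordinate of $p$. Take $x,y$ from (7) with $\theta=\eta/8$. Let $\mathbb D$ put mass $x^2$ or $y^2$ at the origin and the rest at $(1,\dots,1)$. The two UOR values differ by at least $\omega_\infty(\eta)/32$. A budget of $T$ trajectories reveals at most $T$ independent parameters. By (8), success requires $2\rho\ge\frac12e^{-20T\theta^2}$, and so $T\ge c\eta^{-2}\ln(1/\rho)$. ∎

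### A.7 Corollary 1

A union bound makes all the estimates accurate at once, which gives the bound on the loss.

Each evaluation lower bound separates two cases by a gap in UOR value. Add a second action whose mean reward is the midpoint of that gap in every environment. This action reveals no information. A choice with loss below half the gap identifies the case, so the same testing bounds apply. ∎
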